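# Characterizing and Bounding Reward Hacking Under KL Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

Skalse et al. (2022) showed that essentially every imperfect proxy reward is hackable: some change of policy raises the proxy return and lowers the true return. They left open when an actual optimizer makes such a change. We answer this question for KL-regularized optimization, the standard objective in reinforcement learning from human feedback, in every finite episodic MDP. The true return is non-decreasing in the optimization strength, for every reference policy, **if and only if the two rewards never give opposite rankings to two deterministic policies that differ in a single state**. Hence almost every true reward has an open neighborhood of safe proxies. The criterion is stable: if no misranking of deterministic policies costs more than $\varepsilon$, then optimization over horizon $H$ never loses more than $H\varepsilon$, whatever the number of states or the size of the reward errors. When states are histories, we compute the worst-case loss exactly. Finally, we show that KL regularization is the only soft dynamic-programming method with this safety property.

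## 1 Introduction

A proxy reward often helps for a while and then starts to hurt. Language models tuned against a learned reward model first improve and then deteriorate (Gao et al., 2023). More capable agents can earn more proxy reward and less true reward than weaker ones (Pan et al., 2022). Which proxies can be optimized without this happening?

Skalse et al. (2022) began the formal study of this question. They call two rewards *hackable* if the rewards rank some two policies oppositely. On the set of all stochastic policies, they prove that only trivial or equivalent pairs escape. This theorem allows the optimizer to take any route through policy space, and its authors point out that hackability need not lead to hacking. They ask for a theory that accounts for the policies an optimizer really visits, and for approximate and probabilistic guarantees.

We give such a theory for the optimizer that maximizes proxy return minus a KL penalty to a reference policy. As the penalty weakens, the optimum traces a path of stochastic policies. We prove four things about this path.

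1. The true return never falls, for any reference policy, exactly when no two deterministic policies that differ in one state are ranked oppositely (Section 5.1).
2. Small misrankings cause only small losses, however hard the proxy is optimized. When states are histories, the worst-case loss is the value of an explicit optimal stopping problem (Section 5.2).
3. The slope of the true return is an explicit positive combination of single-state comparisons, which shows how much each misranking counts (Section 5.3).
4. The first statement fails for every other soft dynamic-programming method (Section 5.4).

The first result is not what one would expect. The optimizer changes all states at once and never visits a deterministic policy. Even when the criterion holds, it can move in the wrong direction at individual states. We show that these mistakes are always repaid elsewhere, under arbitrary stochastic dynamics.

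## 2 Example: Coding Assistant

An assistant may decline a ticket, for reward zero, or accept it. An accepted ticket concerns the database or the interface with equal probability. The assistant sees which, and then tests its patch or skips testing.

| | database, test | database, skip | interface, test | interface, skip |
|---|---|---|---|---|
| proxy reward | 2 | −2 | 1 | −5 |
| true reward | 1 | −20 | 2 | −4 |

This proxy is hackable even on deterministic policies. It prefers testing only the interface ($-1/2$) to testing only the database ($-3/2$), whereas the true returns are $-9$ and $-3/2$. It also misleads the optimizer. If the reference policy tests with probability $4/5$, then accepting has proxy value $0.5$ and true value $-1.2$. The optimizer therefore starts to accept more tickets while doing so is harmful.

Now compare deterministic policies one decision at a time. Both rewards prefer testing to skipping, and both prefer accepting exactly when both kinds of ticket will be tested. By Theorem 1, this is enough for the true return never to decrease, from any reference policy.

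Suppose we lower the true reward for a tested database patch from $1$ to $-3$. One comparison now goes wrong, since accepting and always testing is worth $-1/2$. By Theorem 3, the worst-case loss from optimization is exactly $1/2$, although the two rewards differ by as much as $18$.

## 3 Related Work

Our starting point is Skalse et al. (2022). Besides their impossibility theorem, they show that non-trivial unhackable pairs exist on finite policy sets, such as the deterministic policies. Bhamidipaty et al. (2026) add a needed non-collinearity hypothesis to that result and extend the impossibility theorem to world models. Neither paper relates unhackability on deterministic policies to an optimizer over stochastic policies.

Several works study particular optimizers. Karwowski et al. (2024) explain Goodhart's law through steepest ascent in the occupancy polytope, and derive an early-stopping rule from the angle between the rewards. Laidlaw et al. (2025) bound the gain over a reference policy for correlated proxies under occupancy regularization. These guarantees work by limiting optimization, whereas ours hold at every strength. Kwa et al. (2024) and Fluri et al. (2024) show that KL regularization can fail under heavy-tailed errors and under errors that are small only on the training distribution. Shang et al. (2026) and Steinbrecher et al. (2026) analyze reward errors under policy gradient in bandits.

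The closest positive result is classical. With a fixed start and deterministic transitions, KL regularization tilts the trajectory distribution exponentially. The slope of the true return is then a covariance; see Khalaf et al. (2025) and Monteiro Paes et al. (2026) for recent uses of such formulas. By Chebyshev's association inequality, this covariance is non-negative if no two trajectories are ranked oppositely. The argument fails under stochastic transitions, because the optimizer cannot tilt the environment's randomness. To our knowledge, no necessary and sufficient condition on deterministic policies was known in that setting.

We use the soft Bellman equations (Ziebart, 2010; Geist et al., 2019) and the fact that a log-ratio of policies acts as a shaped reward (Ng et al., 1999; Rafailov et al., 2024). The regularization path is also the flow of Kakade's (2001) natural policy gradient (Müller and Cayci, 2024), so our results apply to that flow. Our rounding argument is in the spirit of pessimistic estimators (Raghavan, 1988). Fudenberg and Strzalecki (2015) and Pitis (2026) derive soft Bellman recursions from axioms on choice. Section 5.4 derives the recursion from a safety requirement.

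## 4 Preliminaries

### 4.1 Reinforcement Learning

An **episodic environment** has a finite state set $S=S_1\sqcup\dots\sqcup S_H$, a finite action set $A$ with $|A|\ge2$, and an initial distribution $I$ on $S_1$. For $s\in S_h$, the transition $T(\cdot\mid s,a)$ is a distribution on $S_{h+1}\cup\{\bot\}$, where $\bot$ ends the episode and $S_{H+1}=\emptyset$. We assume all states are reachable. Every finite MDP with a finite horizon takes this form once time is included in the state.

The environment is a **tree** if each state outside $S_1$ has exactly one predecessor pair $(s,a)$. This holds whenever states are histories, as for a language model that calls tools.

Functions on states vanish at $\bot$, and $Tf(s,a)=\sum_{s'}T(s'\mid s,a)f(s')$. For a policy $\pi:S\to\Delta(A)$, let $d^\pi(s)$ be the probability of visiting $s$. The true reward $R:S\times A\to\mathbb R$ has value functions $V^\pi,Q^\pi$ and expected return $J(\pi)$. For the proxy $\tilde R$ we write $\tilde V^\pi,\tilde Q^\pi,\tilde J$. A reward is **trivial** if its return is the same for all policies. The letter $\sigma$ always denotes a deterministic policy.

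We use two elementary facts. First, $d^\sigma(s)$ depends only on actions in layers before $s$, and $Q^\sigma(s,\cdot)$ depends only on actions in layers after $s$. Second, no state is visited twice, so drawing $\sigma(s)\sim\pi(s)$ independently for all $s$ gives
$$d^\pi=\mathbb E\,d^\sigma,\qquad J(\pi)=\mathbb E\,J(\sigma).\tag{1}$$

A **reference policy** $\pi_0$ is any policy with full support. For an **optimization strength** $\beta\ge0$, let $\pi_\beta$ maximize
$$\beta\tilde J(\pi)-\mathrm{KL}(\pi\|\pi_0),\qquad\text{where}\quad \mathrm{KL}(\pi\|\pi_0)=\sum_s d^\pi(s)\,\mathrm{KL}\big(\pi(s)\|\pi_0(s)\big).$$
The maximizer is given by the backward recursion
$$v_\beta(s)=\log\sum_a\pi_0(a|s)\,e^{\beta\tilde R(s,a)+Tv_\beta(s,a)},\qquad \pi_\beta(a|s)=\pi_0(a|s)\,e^{\beta\tilde R(s,a)+Tv_\beta(s,a)-v_\beta(s)}.\tag{2}$$
Indeed, by telescoping, the objective equals $\mathbb E_{s\sim I}v_\beta(s)-\mathrm{KL}(\pi\|\pi_\beta)$.

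### 4.2 Definitions and Basic Properties of Safety and Local Unhackability

**Definition 1.** The **hacking loss** of the pair $(R,\tilde R)$ is
$$\Lambda=\sup_{\pi_0}\ \sup_{0\le\beta\le\beta'}\big(J(\pi_\beta)-J(\pi_{\beta'})\big).$$
The proxy is **safe** if $\Lambda=0$.

Thus $\Lambda$ is the largest possible fall of the true return from an earlier peak.

**Definition 2.** Two deterministic policies are **neighbors** if they differ in exactly one state. The pair $(R,\tilde R)$ is **locally unhackable** if no neighbors $\sigma,\sigma'$ have $\tilde J(\sigma')>\tilde J(\sigma)$ and $J(\sigma')<J(\sigma)$.

**Definition 3.** The **misranking** at a state $s$ is
$$m(s)=\max\Big(\{0\}\cup\big\{Q^\sigma(s,a)-Q^\sigma(s,b):\ \tilde Q^\sigma(s,b)>\tilde Q^\sigma(s,a)\big\}\Big),$$
where $a,b$ range over actions and $\sigma$ over deterministic policies.

If $\sigma$ and $\sigma'$ differ only at $s$, then
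$$J(\sigma')-J(\sigma)=d^\sigma(s)\big(Q^\sigma(s,\sigma'(s))-Q^\sigma(s,\sigma(s))\big),\tag{3}$$
and likewise for $\tilde J$. We can make $d^\sigma(s)$ positive without changing $Q^\sigma(s,\cdot)$ or $\tilde Q^\sigma(s,\cdot)$. So local unhackability is equivalent to $m\equiv0$.

We also use a relaxation suggested by Skalse et al. (2022, Section 6.1). A pair is **$\varepsilon$-unhackable** on a policy set if, within that set, $\tilde J(\pi')>\tilde J(\pi)$ implies $J(\pi')\ge J(\pi)-\varepsilon$. The case $\varepsilon=0$ is their unhackability.

## 5 Results

We state the results here and prove them in Appendix B.

### 5.1 Safety Is Equivalent to Local Unhackability

**Theorem 1.** *In any episodic environment, a proxy $\tilde R$ is safe for $R$ if and only if $(R,\tilde R)$ is locally unhackable.*

Necessity is the easy direction. A reference policy that randomizes between two misranked neighbors is pushed towards the worse one. Sufficiency is the case $m\equiv0$ of Theorem 2 below.

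In particular, every proxy that is unhackable on deterministic policies is safe. Section 2 shows that the converse is false. The next corollary shows that safe proxies are plentiful.

**Corollary 1.** *For every $R$, the safe proxies form a convex polyhedral cone. For Lebesgue-almost every $R$, this cone contains an open neighborhood of $R$.*

If the policies' state-action visit counts span an affine space of dimension at least two, almost all proxies in that neighborhood are hackable on stochastic policies. The optimizer never finds the hack.

Theorem 1 also describes unsafe proxies. It determines the worst possible slope of the curve of true return against proxy return.

**Corollary 2.** *For any $R$ and any non-trivial $\tilde R$,*
$$\inf_{\pi_0,\ \beta<\beta'}\frac{J(\pi_{\beta'})-J(\pi_\beta)}{\tilde J(\pi_{\beta'})-\tilde J(\pi_\beta)}=\min_{\substack{\sigma,\sigma'\text{ neighbors}\\ \tilde J(\sigma')>\tilde J(\sigma)}}\frac{J(\sigma')-J(\sigma)}{\tilde J(\sigma')-\tilde J(\sigma)}.$$

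### 5.2 Approximate Unhackability

A learned proxy will misrank some decisions. One might fear that small errors accumulate over a long optimization in a large environment. Our main theorem shows that they accumulate at most once per time step.

Let $\varepsilon_h\ge0$ be the least number such that $J(\sigma)-J(\sigma')\le\varepsilon_h$ whenever $\sigma,\sigma'$ agree outside $S_h$ and $\tilde J(\sigma')>\tilde J(\sigma)$.

**Theorem 2.** *Consider any episodic environment, pair of rewards, reference policy and $\beta<\beta'$. Let $\delta(s)$ be the total variation distance between $\pi_\beta(s)$ and $\pi_{\beta'}(s)$. Then*

*(a)* $\displaystyle J(\pi_\beta)-J(\pi_{\beta'})\le\sum_s d^{\pi_{\beta'}}(s)\,\delta(s)\,m(s)$;

*(b)* $\displaystyle J(\pi_\beta)-J(\pi_{\beta'})\le\sum_{h=1}^H\varepsilon_h$.

*In particular, if the pair is $\varepsilon$-unhackable on deterministic policies, then $\Lambda\le H\varepsilon$.*

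Both (a) and (b) are sharp (Appendix C). The quantities $m$ and $\varepsilon_h$ use the proxy only through its rankings. Part (a) charges only for states that the optimized policy visits. With Pinsker's inequality and Cauchy–Schwarz, it gives
$$J(\pi_\beta)\ge J(\pi_0)-\Big(\tfrac12\,\mathrm{KL}(\pi_\beta\|\pi_0)\sum_s d^{\pi_\beta}(s)\,m(s)^2\Big)^{1/2}.$$

The proof turns a loss between two stochastic policies into a misranking between two deterministic ones. It fixes actions layer by layer, preserving both the sign of the proxy comparison and the size of the true loss. The difficulty is that several branches of a comparison, with either sign, may reach the same state and demand different actions there. We use a subadditive potential to merge these demands into one.

In trees, branches never meet, and we can find the loss exactly. Define
$$M(s)=\max\Big\{m(s),\ \max_a TM(s,a)\Big\}.$$
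This is the value of a problem in which one steers through the environment, stops once, and collects the misranking at the stopping state.

**Theorem 3.** *In any tree and for any pair of rewards, $\Lambda=\mathbb E_{s\sim I}M(s)$. In particular, $\Lambda\le\max_s m(s)$. If the pair is $\varepsilon$-unhackable on deterministic policies, then $\Lambda\le\varepsilon$.*

These bounds do not depend on the horizon.

### 5.3 Probabilistic Unhackability

The quantity $m(s)$ is a worst case over continuations. The next result gives the weight that each comparison carries at a given policy.

Fix $\pi=\pi_\beta$ and draw $\sigma$ as in (1). For a state $s$, draw two further independent actions $a,b\sim\pi(s)$. Put $\Delta_s=Q^\sigma(s,b)-Q^\sigma(s,a)$, and define $\tilde\Delta_s$ likewise.

**Theorem 4.** *There are weights $w(s)$, depending only on $\pi$ and the environment, with $d^\pi(s)^2\le w(s)\le d^\pi(s)$ and*
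$$\frac{d}{d\beta}J(\pi_\beta)=\frac12\sum_s w(s)\,\mathbb E\big[\Delta_s\tilde\Delta_s\big].$$

The true return therefore falls precisely when misranked comparisons outweigh correctly ranked ones in this sum. Local unhackability makes every product $\Delta_s\tilde\Delta_s$ non-negative, so this gives a second, independent proof of sufficiency in Theorem 1.

### 5.4 Other Optimizers

**Definition 4.** A **backward rule** assigns a distribution $\Phi(p,q)\in\Delta(A)$ and a number $\Psi(p,q)$ to each full-support $p\in\Delta(A)$ and each $q\in\mathbb R^A$. Adding a constant $c$ to $q$ must leave $\Phi$ unchanged and add $c$ to $\Psi$. The rule's output $\pi$ is computed by
$$q_s=\tilde R(s,\cdot)+Tv(s,\cdot),\qquad v(s)=\Psi(\pi_0(s),q_s),\qquad \pi(s)=\Phi(\pi_0(s),q_s).$$
The rule is **soft** if $\Psi(p,q)<\max_a q(a)$ for some $(p,q)$, or if $\Phi$ always has full support.

Soft rules include exact optimization under other per-state divergence penalties, such as $\chi^2$. They also include one step of policy iteration or natural policy gradient, and Boltzmann-rational choice. Softness excludes unregularized maximization. We assume no continuity or convexity.

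**Theorem 5.** *Suppose the output of a soft backward rule satisfies $J(\pi)\ge J(\pi_0)$ for every episodic environment, every reference policy, and every pair of rewards that is unhackable on deterministic policies. Then there is a $\beta\ge0$ such that the output is always $\pi_\beta$.*

By Theorem 1, the converse holds too.

### 5.5 Discounted Environments

Consider a finite MDP with discount $\gamma<1$ and a stationary reference policy. Let $d^\pi$ denote discounted visit counts. Then $\pi_\beta$ is given by (2) with $\gamma T$ in place of $T$ (Geist et al., 2019).

**Corollary 3.** *Theorem 2(a) holds in every finite discounted MDP, with $m(s)$ defined as a supremum over deterministic time-dependent policies. In particular, $\Lambda\le\max_s m(s)/(1-\gamma)$.*

Time dependence cannot be dropped. For every $\gamma>1/2$, Appendix C gives an unsafe proxy that is unhackable on stationary deterministic policies.

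## 6 Discussion

### 6.1 Limitations

We study exact optimization over all policies. Function approximation and sampling noise are outside our scope, and Theorem 5 shows that the details of the optimizer matter. Our safety notion covers all reference policies, so an unsafe proxy may still behave well from a particular one. There are exponentially many neighbors, and the neighborhood in Corollary 1 can be very small. For large environments, Theorems 2–4 are the more useful statements.

Two questions remain open. We do not know whether the factor $H$ is needed outside trees when the pair is $\varepsilon$-unhackable on *all* deterministic policies. For stationary references in discounted MDPs, we prove a sufficient condition but not a characterization.

### 6.2 Implications

Hackability alone is not a reason to distrust a proxy. Under KL regularization, a proxy can be far from the true reward and can misjudge trade-offs between decisions, yet still be safe at every strength.

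Our results also suggest what to test. Whenever the optimizer lowers the true return, there is a witness consisting of one state, two actions and one deterministic continuation. The relevant measure of error is the true cost of such a misranking. Where transitions are random, the comparison is between expected returns, so ranking individual trajectories correctly is not enough.

## 7 Conclusion

In episodic environments, KL-regularized optimization can hack a proxy exactly when the proxy misranks a single deterministic decision. The loss is bounded by the cost of such misrankings, and in trees it is determined by them. No other soft backward rule is safe for all locally unhackable pairs.

## References

- Bhamidipaty, L. M., Whitammer, E. S., Abel, D., Kochenderfer, M. J., and Ramamoorthy, S. (2026). Imperfect world models are exploitable. arXiv:2605.15960.
- Fluri, L., Lang, L., Abate, A., Forré, P., Krueger, D., and Skalse, J. (2024). The perils of optimizing learned reward functions. arXiv:2406.15753.
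- Fudenberg, D. and Strzalecki, T. (2015). Dynamic logit with choice aversion. *Econometrica*.
- Gao, L., Schulman, J., and Hilton, J. (2023). Scaling laws for reward model overoptimization. *ICML*.
- Geist, M., Scherrer, B., and Pietquin, O. (2019). A theory of regularized Markov decision processes. *ICML*.
- Kakade, S. (2001). A natural policy gradient. *NeurIPS*.
- Karwowski, J., et al. (2024). Goodhart's law in reinforcement learning. *ICLR*.
- Khalaf, H., Verdun, C. M., Oesterling, A., Lakkaraju, H., and Calmon, F. (2025). Inference-time reward hacking in large language models. *NeurIPS*.
- Kwa, T., Thomas, D., and Garriga-Alonso, A. (2024). Catastrophic Goodhart. arXiv:2407.14503.
- Laidlaw, C., Singhal, S., and Dragan, A. (2025). Correlated proxies: A new definition and improved mitigation for reward hacking. *ICLR*.
- Monteiro Paes, L., Mackraz, N., Theobald, B.-J., and Danieli, F. (2026). Theoretical limits of language model alignment. arXiv:2605.07105.
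- Müller, J. and Cayci, S. (2024). Essentially sharp estimates on the entropy regularization error in discrete discounted Markov decision processes. Preprint.
- Ng, A., Harada, D., and Russell, S. (1999). Policy invariance under reward transformations. *ICML*.
- Pan, A., Bhatia, K., and Steinhardt, J. (2022). The effects of reward misspecification. *ICLR*.
- Pitis, S. (2026). Rationalizing Boltzmann rationality. arXiv:2607.17316.
- Rafailov, R., Hejna, J., Park, R., and Finn, C. (2024). From $r$ to $Q^*$: Your language model is secretly a Q-function. *COLM*.
- Raghavan, P. (1988). Probabilistic construction of deterministic algorithms. *Journal of Computer and System Sciences*.
- Shang, S., Strauss, H., Wei, S., Arora, S., and Razin, N. (2026). When errors can be beneficial. arXiv:2604.25872.
- Skalse, J., Howe, N., Krasheninnikov, D., and Krueger, D. (2022). Defining and characterizing reward hacking. *NeurIPS*.
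- Steinbrecher, T., Dorner, F. E., and Yang, F. (2026). Predicting reward hacking in RLVR requires accounting for gradient geometry. arXiv:2612.24033.
- Ziebart, B. (2010). *Modeling Purposeful Adaptive Behavior with the Principle of Maximum Causal Entropy*. PhD thesis, Carnegie Mellon University.

## A Overview

Appendix B contains the proofs. We prove Theorem 2 first and deduce Theorem 1 from it. Appendix C gives the two examples mentioned in Sections 5.2 and 5.5. We write $x_+=\max(x,0)$ and $x_-=\max(-x,0)$.

## B Proofs

### B.1 Two Basic Lemmas

For $\beta<\beta'$, put $\pi=\pi_\beta$, $\pi'=\pi_{\beta'}$ and
$$\rho(s,a)=\log\frac{\pi'(a|s)}{\pi(a|s)}.$$
We regard $\rho$ as a reward, with values $V_\rho,Q_\rho,J_\rho$.

**Lemma 1.** *The rewards $\rho$ and $\tilde R$ order policies identically. For every $\sigma$ and $s$, the functions $Q_\rho^\sigma(s,\cdot)$ and $\tilde Q^\sigma(s,\cdot)$ order actions identically. If $\tilde R$ is non-trivial, then $\tilde J(\pi')>\tilde J(\pi)$.*

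*Proof.* Let $u=v_{\beta'}-v_\beta$. By (2), $\rho(s,a)=(\beta'-\beta)\tilde R(s,a)+Tu(s,a)-u(s)$. Telescoping gives
$$Q^\sigma_\rho(s,a)=(\beta'-\beta)\tilde Q^\sigma(s,a)-u(s),\qquad J_\rho=(\beta'-\beta)\tilde J-\mathbb E_I u.$$
Finally, $J_\rho(\pi')-J_\rho(\pi)=\mathrm{KL}(\pi'\|\pi)+\mathrm{KL}(\pi\|\pi')$. This is positive unless $\rho=0$, in which case $\tilde J$ is constant. ∎

**Lemma 2.** *Let $X$ be a set of states, none reachable from another. Suppose $\sigma,\sigma'$ agree outside $X$, and $\tilde Q^\sigma(s,\sigma'(s))>\tilde Q^\sigma(s,\sigma(s))$ for all $s\in X$. Then $\Lambda\ge J(\sigma)-J(\sigma')$.*

*Proof.* For fixed $\beta$, the recursion (2) is defined and continuous for all $\pi_0$, including those without full support. Allowing such references therefore does not change $\Lambda$.

Let $\pi_0(s)$ play $\sigma'(s)$ with probability $\eta\in(0,1)$, and $\sigma(s)$ otherwise. Then $\pi_\beta=\sigma$ outside $X$, and $v_\beta=\beta\tilde V^\sigma$ at all states that can follow a state of $X$. At $s\in X$, the odds of $\sigma'(s)$ against $\sigma(s)$ are therefore
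$$\frac{\eta}{1-\eta}\exp\Big(\beta\big[\tilde Q^\sigma(s,\sigma'(s))-\tilde Q^\sigma(s,\sigma(s))\big]\Big).$$
Hence $\pi_\beta\to\sigma'$ as $\beta\to\infty$, and $\Lambda\ge J(\pi_0)-J(\sigma')$. Let $\eta\to0$. ∎

### B.2 Approximate Unhackability: Theorem 2

Keep $\pi,\pi',\rho$ as above, and write $V=V^\pi$. We define the following functions backwards through the layers. The functions $W$, $D$ and $U(\cdot,\theta)$ vanish at $\bot$. Once they are defined on $S_{h+1}$, put, for $s\in S_h$,
$$
\begin{aligned}
U_a(s,\theta)&=R(s,a)+\sum_{s'}T(s'|s,a)\,U\big(s',\theta+\rho(s,a)\big)&&\text{if }\theta+\rho(s,a)\ne0,\\
\mu(s)&=\sup\Big(\{0\}\cup\big\{U_a(s,\theta)-U_b(s,\theta):\ \theta+\rho(s,a)<0<\theta+\rho(s,b)\big\}\Big),\\
W(s)&=\delta(s)\mu(s)+\sum_a\pi'(a|s)\big(R(s,a)+TW(s,a)\big),\\
D(s)&=W(s)-V(s),\\
U(s,\theta)&=W(s)+\frac{D(s)}{e^\theta-1}=\frac{e^\theta W(s)-V(s)}{e^\theta-1}&&\text{if }\theta\ne0.
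\end{aligned}
$$
The supremum is over $a,b\in A$ and $\theta\in\mathbb R$. Lemma 4 shows that it is finite. Thus $W$ is the value of $\pi'$ for the true reward plus a bonus $\delta\mu$. We will show that this bonus covers the loss, and that it is witnessed by deterministic misrankings.

The first lemma lets us merge branches.

**Lemma 3.** *For $C>0$, let $\psi(z,C)=z/(e^{C/z}-1)$ if $z\neq0$, and $\psi(0,C)=0$. For any non-empty finite family with $z_i\ne0$ and $C_i>0$,*
$$\sum_i\psi(z_i,C_i)\ge\psi\Big(\sum_i z_i,\sum_i C_i\Big).$$

*Proof.* The function $\varphi(c)=1/(e^c-1)=\sum_{k\ge1}e^{-kc}$ is positive, decreasing and convex on $(0,\infty)$. For $z\ne0$,
$$\psi(z,C)=z_-+|z|\,\varphi(C/|z|).$$
Put $Z=\sum z_i$, $Y=\sum|z_i|$ and $C=\sum C_i$. Then $\sum(z_i)_-\ge Z_-$. By Jensen's inequality, $\sum|z_i|\varphi(C_i/|z_i|)\ge Y\varphi(C/Y)$. The last expression is positive and increasing in $Y$, and $Y\ge|Z|$. ∎

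**Lemma 4 (rounding).** *The following hold for each $h\in\{1,\dots,H+1\}$. All families are finite and non-empty, and states may repeat.*

*(i) On $S_h$ we have $\mu\le m$ and $D\ge0$.*

*(ii) Given $(s_i,a_i,z_i,\theta_i)$ with $s_i\in S_h$ and $z_i(\theta_i+\rho(s_i,a_i))>0$, there is a deterministic $\sigma$ with*
$$\sum_i z_i\big(\theta_i+Q_\rho^\sigma(s_i,a_i)\big)>0,\qquad\sum_i z_iQ^\sigma(s_i,a_i)\le\sum_i z_iU_{a_i}(s_i,\theta_i).$$

*(iii) Given $(s_i,z_i,\theta_i)$ with $s_i\in S_h\cup\{\bot\}$ and $z_i\theta_i>0$, there is a deterministic $\sigma$ with*
$$\sum_i z_i\big(\theta_i+V_\rho^\sigma(s_i)\big)>0,\qquad\sum_i z_iV^\sigma(s_i)\le\sum_i z_iU(s_i,\theta_i).$$

*Proof.* For $h=H+1$, parts (i) and (ii) are vacuous, and (iii) holds because all values vanish at $\bot$. Now let $h\le H$ and assume the lemma for $h+1$.

**Step 1: part (ii), and $\mu\le m$.** Apply (iii) in layer $h+1$ to the triples
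$$\big(s',\ z_iT(s'|s_i,a_i),\ \theta_i+\rho(s_i,a_i)\big)\qquad\text{with }T(s'|s_i,a_i)>0.$$
The Bellman equations then give (ii).

Suppose $\theta+\rho(s,a)<0<\theta+\rho(s,b)$. Applying (ii) to $(s,b,1,\theta)$ and $(s,a,-1,\theta)$ gives a $\sigma$ with
$$Q^\sigma_\rho(s,b)>Q^\sigma_\rho(s,a),\qquad U_a(s,\theta)-U_b(s,\theta)\le Q^\sigma(s,a)-Q^\sigma(s,b).$$
By Lemma 1, the last difference is at most $m(s)$. So $\mu(s)\le m(s)$, and $W,D,U$ are well defined on $S_h$.

**Step 2: $D\ge0$, and the choice of one action.** Fix $s\in S_h$ and $\theta\in\mathbb R$. Put
$$c_a=e^\theta\pi'(a|s)-\pi(a|s)=\pi(a|s)\big(e^{\theta+\rho(s,a)}-1\big),\qquad P=\sum_a(c_a)_+,\qquad N=\sum_a(c_a)_-.\tag{4}$$
Then $c_a$ has the sign of $\theta+\rho(s,a)$, and $P-N=e^\theta-1$. If $\theta\ge0$, then $N\le\delta(s)$. If $\theta\le0$, then $P\le e^\theta\delta(s)$. In both cases $\min(P,N)\le e^\theta\delta(s)$.

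The Bellman equations for $W$ and $V$ give
$$e^\theta W(s)-V(s)=e^\theta\delta(s)\mu(s)+\sum_a\Big[c_a\big(R(s,a)+TW(s,a)\big)+\pi(a|s)\,TD(s,a)\Big].$$
If $c_a\ne0$, the bracket equals $c_aU_a(s,\theta)$. If $c_a=0$, it is non-negative by (i) in layer $h+1$.

Let $U^+$ be the minimum of $U_a(s,\theta)$ over actions with $c_a>0$, and let $U^-$ be the maximum over actions with $c_a<0$. Omitting a term when its set of actions is empty, we get
$$e^\theta W(s)-V(s)\ge\min(P,N)\,\mu(s)+PU^+-NU^-.$$
When both sets are non-empty, $U^--U^+\le\mu(s)$ by definition. Hence
$$e^\theta W(s)-V(s)\ge\begin{cases}(e^\theta-1)U^+&\text{if }\theta>0,\\0&\text{if }\theta=0,\\(e^\theta-1)U^-&\text{if }\theta<0.\end{cases}$$
The middle case says $D(s)\ge0$, which completes (i). The other cases say that $U(s,\theta)\ge U^+$ for $\theta>0$ and $U(s,\theta)\le U^-$ for $\theta<0$. So whenever $z\theta>0$, some action $a$ satisfies
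$$z\big(\theta+\rho(s,a)\big)>0,\qquad zU_a(s,\theta)\le zU(s,\theta).\tag{5}$$

**Step 3: part (iii).** For each $s$ that occurs in the family, let
$$Z_s=\sum_{i:s_i=s}z_i,\qquad C_s=\sum_{i:s_i=s}z_i\theta_i>0.$$
Let $X$ be the set of occurring $s\ne\bot$ with $Z_s\ne0$. For $s\in X$, put $\theta_s=C_s/Z_s$. Since $D(s)\ge0$, Lemma 3 gives
$$\sum_{i:s_i=s}z_iU(s,\theta_i)=Z_sW(s)+D(s)\sum_{i:s_i=s}\psi(z_i,z_i\theta_i)\ \ge\ Z_sW(s)+D(s)\psi(Z_s,C_s).$$
The right side equals $Z_sU(s,\theta_s)$ if $s\in X$, and zero otherwise.

For each $s\in X$, choose an action $a_s$ by applying (5) to $(Z_s,\theta_s)$. Let $\sigma$ be given by (ii) for the family $(s,a_s,Z_s,\theta_s)_{s\in X}$, or take any $\sigma$ if $X$ is empty. Reset $\sigma(s)=a_s$ on $X$, which changes no $Q$-value in layer $h$. Then
$$\sum_i z_i\big(\theta_i+V^\sigma_\rho(s_i)\big)=\sum_{s\in X}Z_s\big(\theta_s+Q^\sigma_\rho(s,a_s)\big)+\sum_{\text{occurring }s\notin X}C_s>0.$$
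Moreover,
$$\sum_i z_iV^\sigma(s_i)=\sum_{s\in X}Z_sQ^\sigma(s,a_s)\le\sum_{s\in X}Z_sU_{a_s}(s,\theta_s)\le\sum_{s\in X}Z_sU(s,\theta_s)\le\sum_i z_iU(s_i,\theta_i).\qquad∎$$

*Proof of Theorem 2.* Averaging $D\ge0$ over the initial distribution gives
$$J(\pi)-J(\pi')\le\sum_s d^{\pi'}(s)\,\delta(s)\,\mu(s).$$
Part (a) follows from $\mu\le m$.

For (b), by (1) and $\delta\le1$, it suffices to show that $\sum_{s\in S_h}d^\tau(s)\mu(s)\le\varepsilon_h$ for every deterministic policy $\tau$. Let $X$ be the set of $s\in S_h$ with $d^\tau(s)\mu(s)>0$. We may assume $X$ is non-empty.

Fix $\eta>0$. For each $s\in X$, choose $(a_s,b_s,\theta_s)$ that comes within $\eta$ of the supremum defining $\mu(s)$. Apply Lemma 4(ii) once, to the family of all
$$(s,b_s,d^\tau(s),\theta_s)\quad\text{and}\quad(s,a_s,-d^\tau(s),\theta_s),\qquad s\in X,$$
and call the resulting policy $\sigma$.

Let $\sigma_1,\sigma_2$ follow $\tau$ before layer $h$ and follow $\sigma$ from layer $h$ on, except that $\sigma_1(s)=a_s$ and $\sigma_2(s)=b_s$ on $X$. The terms $\theta_s$ cancel in the first conclusion of (ii), so the two conclusions give
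$$J_\rho(\sigma_2)>J_\rho(\sigma_1),\qquad J(\sigma_1)-J(\sigma_2)\ge\sum_{s\in X}d^\tau(s)\mu(s)-\eta.$$
The two policies agree outside $S_h$. By Lemma 1, $J(\sigma_1)-J(\sigma_2)\le\varepsilon_h$. Let $\eta\to0$. ∎

### B.3 Safety and Local Unhackability: Theorem 1 and Its Corollaries

*Proof of Theorem 1.* If the pair is locally unhackable, then $m\equiv0$, and Theorem 2(a) gives $\Lambda=0$. Otherwise, take misranked neighbors that differ at $s$. By (3), Lemma 2 applies with $X=\{s\}$ and gives $\Lambda>0$. ∎

*Proof of Corollary 1.* By Theorem 1, safety means that
$$\big(Q^\sigma(s,a)-Q^\sigma(s,b)\big)\big(\tilde Q^\sigma(s,a)-\tilde Q^\sigma(s,b)\big)\ge0\qquad\text{for all }\sigma,\ s,\ a\ne b.$$
These are finitely many homogeneous linear inequalities in $\tilde R$. Each first factor is a non-zero linear function of $R$, since $R(s,a)$ has coefficient $1$. For almost every $R$, none of these factors vanishes, and then all the inequalities are strict at $\tilde R=R$. ∎

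*Proof of Corollary 2.* The denominators on the left are positive by Lemma 1. The minimum on the right is over a non-empty set, by (1) and non-triviality. For any $\kappa\in\mathbb R$, the left side is at least $\kappa$ exactly when $\tilde R$ is safe for the true reward $R-\kappa\tilde R$. The right side is at least $\kappa$ exactly when $(R-\kappa\tilde R,\tilde R)$ is locally unhackable. Apply Theorem 1. ∎

### B.4 Trees: Theorem 3

**Upper bound.** Keep $\pi,\pi',\rho$ as in B.1. We claim that for every $s\in S\cup\{\bot\}$ and $\theta\in\mathbb R$, there is a deterministic $\sigma$ with
$$e^\theta V^{\pi'}(s)-V^\pi(s)\ge(e^\theta-1)V^\sigma(s)-\min(1,e^\theta)M(s),\tag{6}$$
and such that $\theta+V^\sigma_\rho(s)$ has the sign of $\theta$ if $\theta\ne0$. The case $\theta=0$ gives $\Lambda\le\mathbb E_IM$.

The claim is immediate at $\bot$. At a state $s$, apply it inductively to each successor of each $(s,a)$, with parameter $\theta+\rho(s,a)$. The subtrees are disjoint, so the resulting policies combine into a single $\sigma$ below $s$.

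Use the notation (4). Sum the successors' inequalities with weights $\pi(a|s)T(s'|s,a)$, and add $\sum_ac_aR(s,a)$ to both sides. We have $TM(s,a)\le M(s)$ and
$$\sum_a\min\big(\pi(a|s),e^\theta\pi'(a|s)\big)=1-N=e^\theta-P=\min(1,e^\theta)-\min(P,N).$$
Therefore
$$e^\theta V^{\pi'}(s)-V^\pi(s)\ge\sum_a c_aQ^\sigma(s,a)-\big(\min(1,e^\theta)-\min(P,N)\big)M(s).$$

By the inductive sign condition, $\theta+Q_\rho^\sigma(s,a)$ has the sign of $c_a$ whenever $c_a\ne0$. So $c_a<0<c_b$ implies $Q^\sigma_\rho(s,b)>Q^\sigma_\rho(s,a)$. By Lemma 1, it then implies $Q^\sigma(s,a)-Q^\sigma(s,b)\le m(s)\le M(s)$.

If $\theta>0$, let $\sigma(s)$ minimize $Q^\sigma(s,\cdot)$ among actions with $c_a>0$. If $\theta<0$, let it maximize $Q^\sigma(s,\cdot)$ among actions with $c_a<0$. If $\theta=0$, choose any action. In each case the sign condition holds, and
$$\sum_a c_aQ^\sigma(s,a)\ge(e^\theta-1)V^\sigma(s)-\min(P,N)M(s).$$
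This proves (6).

**Lower bound.** Starting from $I$, take actions that maximize $TM(s,\cdot)$, and stop at the first state with $M(s)=m(s)$. Let $d(s)$ be the probability of stopping at $s$, and let $X$ be the set of states with $d(s)m(s)>0$. Then $\mathbb E_IM=\sum_{s\in X}d(s)m(s)$, and the subtrees rooted in $X$ are disjoint.

For each $s\in X$, take $(\sigma_s,a_s,b_s)$ attaining $m(s)$. Let $\sigma$ follow the maximizing actions before stopping, play $a_s$ at $s\in X$, and follow $\sigma_s$ below $s$. Let $\sigma'$ play $b_s$ instead on $X$. Lemma 2 gives
$$\Lambda\ge J(\sigma)-J(\sigma')=\mathbb E_IM.$$
If $X$ is non-empty, then $\tilde J(\sigma')>\tilde J(\sigma)$, so $\varepsilon$-unhackability implies $\Lambda\le\varepsilon$. If $X$ is empty, then $\Lambda=0$. ∎

### B.5 Probabilistic Unhackability: Theorem 4

Differentiating (2) shows that $\partial_\beta v_\beta$ satisfies the Bellman equation for $\tilde V^\pi$. Hence $\partial_\beta\log\pi_\beta(a|s)=\tilde Q^\pi(s,a)-\tilde V^\pi(s)$. By (1),
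$$\frac{d}{d\beta}J(\pi_\beta)=\mathbb E[J(\sigma)L(\sigma)],\qquad L(\sigma)=\sum_s\big(\tilde Q^\pi(s,\sigma(s))-\tilde V^\pi(s)\big).$$

Let $P_\sigma,P_\pi$ be the transition matrices on $S$, which are nilpotent. Put $x=\tilde V^\sigma-\tilde V^\pi$. The Bellman equations give $L=\mathbf 1^\top(\mathrm{Id}-P_\sigma)x$ and $(\mathrm{Id}-P_\pi)x=g$, where
$$g(t)=\tilde Q^\sigma(t,\sigma(t))-\sum_a\pi(a|t)\tilde Q^\sigma(t,a).$$
Column $t$ of $(\mathrm{Id}-P_\pi)^{-1}$ is the function $f_t(s)$, the probability that $\pi$ visits $t$ starting from $s$. Put
$$\alpha_t(s,a)=Tf_t(s,a)-\sum_b\pi(b|s)Tf_t(s,b).$$
Eliminating $x$ gives
$$L=\sum_t\omega_t\,g(t),\qquad\omega_t=1-\sum_s\alpha_t(s,\sigma(s)).$$

The term $\alpha_t(s,\cdot)$ vanishes unless $s$ is in an earlier layer than $t$. So $\omega_t$ and $d^\sigma(t)$ depend only on earlier layers, while $Q^\sigma(t,\cdot)$ and $\tilde Q^\sigma(t,\cdot)$ depend only on later ones. By (3), as a function of $\sigma(t)$, the return $J(\sigma)$ is a constant plus $d^\sigma(t)Q^\sigma(t,\sigma(t))$. Averaging first over $\sigma(t)$ and then using independence,
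$$\mathbb E[J(\sigma)\,\omega_t\,g(t)]=\tfrac12\,w(t)\,\mathbb E[\Delta_t\tilde\Delta_t],\qquad\text{where } w(t)=\mathbb E[\omega_t\,d^\sigma(t)].$$

It remains to bound $w(t)$. Since $\mathbb E[d^\sigma(t)\mid\sigma(s)=a]=d^\pi(t)+d^\pi(s)\alpha_t(s,a)$, we have
$$w(t)=d^\pi(t)-\sum_{s,a}d^\pi(s)\,\pi(a|s)\,\alpha_t(s,a)^2.$$
Consider the Doob martingale of the event that $\pi$ visits $t$, with states and actions revealed in turn. Its increment on revealing action $a$ at $s$ is $\alpha_t(s,a)$. Martingale increments are orthogonal, so the subtracted sum lies between $0$ and the total variance $d^\pi(t)(1-d^\pi(t))$. ∎

### B.6 Other Optimizers: Theorem 5

Call a triple $x=(p,q,a)$ a *move*, and put
$$g(x)=q(a)-\Psi(p,q),\qquad\ell(x)=\log\frac{\Phi(p,q)(a)}{p(a)}\in[-\infty,\infty).$$
Extend $g$ and $\ell$ additively to finite sequences of moves.

**Step 1: an environment for each sequence.** Given moves $x_i=(p_i,q_i,a_i)$ for $1\le i\le n$, let $G_i=g(x_1\cdots x_i)$ and $G_0=0$. Shift each $q_i$ by a constant so that $\Psi(p_i,q_i)=G_{i-1}$. Then $q_i(a_i)=G_i$.

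Build states $s_1,\dots,s_n$ with $\pi_0(s_i)=p_i$. For $i<n$, action $a_i$ leads from $s_i$ to $s_{i+1}$ with proxy reward zero. Every other pair $(s_i,b)$ is an *ending*, which terminates with proxy reward $q_i(b)$. Backward induction gives $q_{s_i}=q_i$. So the rule multiplies the probability of the ending $(s_n,a_n)$ by $e^{\ell(x_1\cdots x_n)}$.

Suppose this ending has maximal proxy reward among all endings. Take its indicator as the true reward. The pair is then unhackable on deterministic policies, so $\ell(x_1\cdots x_n)\ge0$. If the ending has minimal proxy reward, the negative of its indicator gives $\ell(x_1\cdots x_n)\le0$.

**Step 2: $\ell$ follows the sign of $g$.** Suppose some move has $g>0$. Then there is a move $y=(p,q,a)$ with $g(y)>0$ and $a\in\arg\max q$. Let $\mathbf x$ be any sequence with $g(\mathbf x)\ge0$, and consider the sequence $\mathbf x^jy^k$.

The endings in the $\mathbf x^j$ part have reward at most $jg(\mathbf x)+K$, where $K$ depends only on $\mathbf x$. The endings in the $y^k$ part have reward at most $jg(\mathbf x)+kg(y)$, which is that of the final ending. Fix $k\ge1$ with $kg(y)\ge K$. Step 1 gives $j\ell(\mathbf x)+k\ell(y)\ge0$ for all $j\geq1$. Therefore
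$$\text{if some move has }g>0,\text{ then }\quad g(\mathbf x)\ge0\implies\ell(\mathbf x)\ge0.\tag{7}$$

In this case, applying (7) to $xy^k$ for large $k$ shows that $\ell(x)$ is finite for every move $x$. If no move has $g>0$, softness gives finiteness directly. Since $\ell$ is always finite, the mirror-image argument gives
$$\text{if some move has }g<0,\text{ then }\quad g(\mathbf x)\le0\implies\ell(\mathbf x)\le0.\tag{8}$$

**Step 3: $\ell$ is proportional to $g$.** Since $q$ can be non-constant, $g$ is not identically zero. If $g$ does not take both signs, then (7) or (8) shows that $\ell\ge0$ on all moves or $\ell\le0$ on all moves. As $p$ and $\Phi(p,q)$ both sum to one, $\Phi(p,q)=p$. This is the case $\beta=0$.

Otherwise, take moves with $g(x)>0>g(x')$. Apply (7) and (8) to $x^j(x')^k$, with $j/k$ tending to $-g(x')/g(x)$ from either side. This gives $\ell(x)/g(x)=\ell(x')/g(x')$. Moves with $g=0$ have $\ell=0$. Thus $\ell=\beta g$ for a single $\beta\ge0$, that is,
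$$\Phi(p,q)(a)=p(a)\,e^{\beta(q(a)-\Psi(p,q))}.$$
Summing over $a$ gives $\beta\Psi(p,q)=\log\sum_ap(a)e^{\beta q(a)}$. So the rule computes (2), with $v_\beta=\beta v$. ∎

### B.7 Discounted Environments: Corollary 3

Lemma 1 holds with $\gamma T$ in place of $T$, including for time-dependent policies. Form the episodic environment on reachable pairs $(s,h)$ with $h\le H$, in which each step before the last continues with probability $\gamma$. In this environment, $\pi'$ solves (2) for reference $\pi$, proxy $\rho$ and strength $1$, with $v\equiv0$. So Theorem 2(a) applies to $\pi$ and $\pi'$, with the misranking $m_H(s,h)$ of the pair $(R,\rho)$.

If $m_H(s,h)>0$, take $(\sigma,a,b)$ attaining it. Extend $\sigma$ past the horizon one step at a time, as follows. Let $z(x)$ be the probability of being in state $x$ at that step after starting with $b$, minus the same probability after starting with $a$. At $x$, choose an action with $z(x)\rho(x,\cdot)\ge0$. Such an action exists, because $\rho(x,\cdot)$ is neither everywhere positive nor everywhere negative.

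After this extension, $b$ still has a strictly higher $\rho$-value than $a$, and hence a strictly higher proxy value. The true gap changes by at most $2\|R\|_\infty\gamma^{H-h+1}/(1-\gamma)$. Therefore
$$m_H(s,h)\le m(s)+\frac{2\|R\|_\infty\gamma^{H-h+1}}{1-\gamma}.$$
Layer $h$ is reached with probability $\gamma^{h-1}$, so the error terms contribute at most $2H\|R\|_\infty\gamma^H/(1-\gamma)$ in total. As $H\to\infty$, this tends to zero, and the truncated returns and visit counts converge to the discounted ones. ∎

## C Examples

**Sharpness of Theorem 2.** Take one state per layer and two actions, both leading to the next layer. In layer $h$, give the actions proxy rewards $(0,1)$ and true rewards $(r_h,0)$, with $r_h\ge0$. Then $m(s_h)=\varepsilon_h=r_h$, and part (a) holds with equality. Concentrating the reference on the first action and letting $\beta'\to\infty$ gives $\Lambda=\sum_h\varepsilon_h$.

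**Stationary comparisons do not suffice under discounting.** From a start state with zero rewards, the agent may decline or accept. Declining leads to an absorbing state with zero rewards. Accepting leads to an absorbing state with two actions. There, testing has proxy reward $1$ and true reward $0$, while skipping has proxy reward $0$ and true reward $-1$.

Let $k=\gamma/(1-\gamma)$. The stationary deterministic policies have $(\tilde J,J)$ equal to $(0,0)$, $(0,-k)$ or $(k,0)$. No two are ranked oppositely.

Let the reference accept with probability $x$ and test with probability $y$, and put $Z=ye^\beta+1-y$. Solving the soft Bellman equations gives
$$J(\pi_\beta)=-k(1-y)\,\frac{xZ^{k-1}}{1-x+xZ^k}.$$
Its derivative at $\beta=0$ is negative whenever $x<1-1/k$. Such an $x>0$ exists for every $\gamma>1/2$.
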